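# Gradient Noise Teaches Two-Timescale Networks the Laplacian Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-timescale network (TTN) trains $d$ features on a surrogate loss and estimates values with a linear method on top of them. The usual surrogate, the mean-squared TD error, has a scalar output, so it constrains only one direction of the feature space. We ask what happens to the other $d-1$. We study a linear encoder of arbitrary fixed inputs, which includes unconstrained features, trained online on one trajectory. We prove that, for small steps, the limit of training is determined by the initialization and the sum of the squared step sizes. When that sum and the reward noise are large enough, the span of the features approaches an explicit spectral subspace, from almost every initialization. Among all minimizers of the surrogate, this subspace has the smallest worst-case error for smooth functions, up to a factor that is $1+O(1/|\mathcal S|)$ for unconstrained features and holding probabilities at most $1/2$. If the reward is a constant plus noise, the subspace is exactly the span of the first $d$ proto-value functions. We obtain a value error bound for all rewards at once, without reversibility, and show that neither noise-free training nor reward prediction learns such features.

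## 1 Introduction

A linear method for policy evaluation is only as accurate as its features allow. Two-timescale networks (Chung et al., 2019) learn the features with one head and estimate values with another. The slow head minimizes a surrogate loss, by default the mean-squared TD error (MSTDE). The fast head runs a linear method such as LSTD($\lambda$) and sends no gradient to the features. Chung et al. found that the MSTDE gives poor value estimates and yet improves the features. Their convergence theorem places the limit in a set of equilibria, without saying which one is reached.

That choice matters. The slow head outputs one number per state, so its loss is minimized as soon as one particular function lies in the span of the features. This function is generally not the value function. The loss is indifferent to the remaining $d-1$ directions, which we call the *spare features*. Without them, the fast head could only rescale the slow head's output. What does training put there?

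Features known to suit value approximation include Laplacian eigenfunctions, or proto-value functions (Mahadevan and Maggioni, 2007), and the related slow features (Wiskott and Sejnowski, 2002; Böhmer et al., 2013). To our knowledge, every existing guarantee that a network learns such features uses an objective involving all $d$ directions. Examples are orthogonality penalties (Wu et al., 2019; Gomez et al., 2024), prediction of the whole next feature vector (Tang et al., 2023) and large sets of auxiliary predictions (Lyle et al., 2021; Le Lan et al., 2023). The closest work is that of Lyle et al. They show that, with infinitely many fixed random heads, shrinking features can have a span that converges to eigenfunctions. We borrow their idea of following the span. S. Li et al. (2026) prove that TD updates learn features of the Bellman target in a constructed family of problems. Our question concerns directions that the target does not need.

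A separate literature shows that noise moves stochastic gradient descent (SGD) along a manifold of minimizers (Katzenberger, 1991; Blanc et al., 2020; Z. Li et al., 2022). In linear networks this motion balances the layers and reduces rank (Chen et al., 2023; Varre et al., 2024; Ziyin et al., 2024). Kumar et al. (2022) identify the corresponding effect in semi-gradient TD as a cause of degenerate features. These results suggest that the spare features shrink. They do not identify the space spanned by the shrinking features, and that space is what determines the limit of LSTD.

We show that this space is nearly the best one available. First we find the minimizer that online training selects, by extending the limit-map method of Katzenberger and Z. Li et al. to Markov data and square-summable steps. Our main results identify the limiting span and prove it near-optimal. Thus a single scalar prediction yields a spectral representation, with no auxiliary tasks or orthogonality constraint. Finally, we separate this effect from noise-free training and from reward prediction.

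## 2 Background

A fixed policy in a finite MDP induces an ergodic chain $P$ on $\mathcal S$ with stationary distribution $\mu$. The discount is $\gamma\in[0,1)$. The observed reward is
$$R_{t+1}=R(S_t,A_t,S_{t+1})+\sigma\varepsilon_{t+1},$$
where the $\varepsilon_t$ are independent noise of mean zero and variance one. The noise may come from the environment, or the agent may add it to the surrogate's reward. Expectations refer to the stationary chain, and norms of functions are in $L^2(\mu)$. With $r(s)=\mathbb E[R_{t+1}\mid S_t=s]$, the value function solves $V=r+\gamma PV$.

The Laplacian is $\mathcal L=I-\frac12(P+P^*)$, where $P^*$ is the adjoint of $P$. Its eigenvalues are $0=\ell_1<\ell_2\le\ell_3\le\cdots$, and its eigenfunctions are the proto-value functions.

The TD($\lambda$) operator contracts with modulus $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)$ (Tsitsiklis and Van Roy, 1997). By Pythagoras, its projected fixed point $\hat V$ in a subspace $\mathcal W$ satisfies
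$$\|V-\hat V\|^2\le\frac{\operatorname{dist}(V,\mathcal W)^2}{1-\beta^2}\le\frac{1-\gamma\lambda}{1-\gamma}\operatorname{dist}(V,\mathcal W)^2. \tag{1}$$

## 3 The Surrogate Objective and the Spare Features

Let $\phi:\mathcal S\to\mathbb R^n$ be fixed inputs with $\mathbb E[\phi\phi^\top]=I$. We identify $f\in\mathbb R^n$ with the function $\phi^\top f$, which preserves norms. The features are $\mathbf x_\theta(s)=\theta^\top\phi(s)$, where $\theta\in\mathbb R^{n\times d}$ and $2\le d<n$. We write $\operatorname{span}\theta$ for the column space. In the *tabular case* $n=|\mathcal S|$, the features are arbitrary functions of the state.

The slow head has weights $\bar w\in\mathbb R^d$. Put $z_t=\phi(S_t)-\gamma\phi(S_{t+1})$ and $\delta_t=R_{t+1}-z_t^\top\theta_t\bar w_t$. SGD on the MSTDE is
$$\theta_{t+1}=\theta_t+\xi_t\delta_tz_t\bar w_t^\top,\qquad \bar w_{t+1}=\bar w_t+\xi_t\delta_t\theta_t^\top z_t. \tag{2}$$
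We stack $\theta$ above $\bar w^\top$ to form $Z\in\mathbb R^{(n+1)\times d}$. Define
$$M=\mathbb E[z_tz_t^\top]\succeq(1-\gamma)^2I,\qquad Y=M^{-1}\mathbb E[R_{t+1}z_t],$$
and let $m_1\le\dots\le m_n$ be the eigenvalues of $M$. In the tabular case,
$$M=(1-\gamma)^2I+2\gamma\mathcal L .$$

The minimizers of the MSTDE form the set $\mathcal K=\{Z:\theta\bar w=Y\}$. Every $d$-dimensional subspace containing $Y$ is therefore the feature span of a global minimizer. To compare these subspaces, we use the worst-case error for smooth functions,
$$\mathcal E(\mathcal W)=\max_{f\ne0}\frac{\operatorname{dist}(f,\mathcal W)^2}{\mathbb E[(f(S_t)-\gamma f(S_{t+1}))^2]}=\max_{f\neq0}\frac{\operatorname{dist}(f,\mathcal W)^2}{f^\top Mf}.$$
In the tabular case, the proto-value functions minimize $\mathcal E$ over all subspaces of dimension $d$. The criterion also controls every value function, by a Dirichlet-form identity of the kind used by Ollivier (2018):
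$$V^\top MV=2\langle V,r\rangle-(1-\gamma^2)\|V\|^2\le\frac{\|r\|^2}{1-\gamma^2}. \tag{3}$$

The subspace that training selects is built from
$$\widetilde M=M+(\operatorname{tr}M)\,\frac{YY^\top M}{Y^\top MY}.$$
The second term acts as a deflation: it moves the direction already used by the slow head to the top of the spectrum. The matrix $\widetilde M$ is diagonalizable, with eigenvalues $0<\tilde m_1\le\dots\le\tilde m_n$ (Appendix B.3).

**Definition 1.** A *spectral completion* of $Y$ is a space $\mathcal U=\operatorname{span}(Y,h_1,\dots,h_{d-1})$, where the $h_i$ are independent eigenvectors of $\widetilde M$ for $\tilde m_1,\dots,\tilde m_{d-1}$. It is unique if $\tilde m_{d-1}<\tilde m_d$.

## 4 Convergence of the Representation

Three observations explain the results.

1. Gradient flow reaches $\mathcal K$ on the clock $\sum_t\xi_t$. Noise then moves the network along $\mathcal K$ on the clock $\sum_t\xi_t^2$. Under the usual step-size conditions, the second clock stops at a finite time $T$.

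2. During this motion a spare feature $f$ loses squared norm at rate $\mathbb E[\delta_t^2(f(S_t)-\gamma f(S_{t+1}))^2]$. Rough components shrink faster than smooth ones, so the span undergoes a form of subspace iteration. The iteration is nonlinear, because the output must remain equal to $Y$.

3. The features keep full rank at large finite $T$. The limit of LSTD then depends only on their span, however small the spare features have become.

To describe the motion, let $g_t=(R_{t+1}-z_t^\top Y)z_t$ and
$$\Sigma=\mathbb E[g_0g_0^\top],\qquad\Lambda=\sum_{k\ge1}\mathbb E[g_kg_0^\top],\qquad K=\theta\theta^\top+|\bar w|^2I .$$
On $\mathcal K$, let $X$ be the unique solution of $MKX+XKM=\Sigma+\Lambda+\Lambda^\top$. Put
$$N=MKX-\Lambda,\qquad\nu=K^{-1}\big(N+(\operatorname{tr}N)I\big)Y,$$
and consider the following ODE on $\mathcal K$:
$$\dot\theta=-N\theta+\nu\bar w^\top,\qquad\dot{\bar w}=-(\operatorname{tr}N)\bar w+\theta^\top\nu. \tag{4}$$
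Since $N+N^\top=\Sigma$, this gives the rate in observation 2 for $f=\theta c$ with $c\perp\bar w$.

For almost every initialization $Z_0$, gradient flow converges to a point $\Psi(Z_0)\in\mathcal K$ (Lemma 1). Let $Z^\sigma(\cdot)$, with encoder $\theta^\sigma(\cdot)$, be the solution of (4) started there. All results use Assumptions 1–3 of Appendix B.2.

**Theorem 1 (selection).** *Let $\sigma\ge0$ and $T>0$. Suppose that $\Psi(Z_0)$ is defined and that $Z^\sigma$ exists on $[0,T]$. For every $\epsilon>0$ there is $\xi_*>0$ with the following property. If $\xi_0\le\xi_*$ and $\sum_t\xi_t^2=T$, then with probability at least $1-\epsilon$ the iterates (2) converge to a point of $\mathcal K$ within $\epsilon$ of $Z^\sigma(T)$.*

Our main result identifies the span of the selected features.

**Theorem 2 (the limiting span).** *For almost every $Z_0$ there is a spectral completion $\mathcal U$ such that:*

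*(a) $\displaystyle\lim_{t\to\infty}\lim_{\sigma\to\infty}\operatorname{span}\theta^\sigma(2t/\sigma^2)=\mathcal U$.*

*(b) If $\tilde m_{d-1}<\tilde m_d$, then for each fixed $\sigma\ge\sigma_0(Z_0)$, $\operatorname{span}\theta^\sigma(T)$ converges as $T\to\infty$. The limit does not depend on $Z_0$ and is within $O(\sigma^{-2})$ of $\mathcal U$.*

*(c) If $R(s,a,s')=Y(s)-\gamma Y(s')$ on all possible transitions, then $\operatorname{span}\theta^\sigma(T)\to\mathcal U$ as $T\to\infty$, for every $\sigma>0$.*

**Theorem 3 (near-optimality).** *Every spectral completion $\mathcal U$ has dimension $d$, and:*

*(a) $\mathcal E(\mathcal U)\le1/m_d$, while $\mathcal E(\mathcal W)\ge1/m_{d+1}$ for every $d$-dimensional $\mathcal W$.*

*(b) $\displaystyle\mathcal E(\mathcal U)\le\Big(1-\frac{m_n}{\operatorname{tr}M}\Big)^{-1}\inf_{Z\in\mathcal K}\mathcal E(\operatorname{span}\theta)$.*

*(c) If $m_d<m_{d+1}$ and $Y$ lies in the span of the first $d$ eigenvectors of $M$, then $\mathcal U$ equals that span.*

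By (a), training costs at most one feature compared with the best representation. By (b), it nearly finds the best minimizer of the surrogate. Indeed, in the tabular case with all $P(s,s)\le\frac12$, we have $\operatorname{tr}M\ge n(1-\gamma+\gamma^2)$ and $m_n\le(1+\gamma)^2$, so $m_n/\operatorname{tr}M\le4/|\mathcal S|$.

Parts (c) of the two theorems combine as follows. Take the tabular case with $\gamma>0$ and $\ell_d<\ell_{d+1}$, and let the reward be a nonzero constant plus noise of any positive variance. Then $Y$ is constant, and **the limiting span is exactly that of the first $d$ proto-value functions**.

**Corollary 1 (value error).** *Consider the tabular case with $\gamma>0$, and fix $\lambda\in[0,1]$. For almost every $Z_0$, every $\epsilon>0$ and every sufficiently large $\sigma$, there are $T,\xi_*>0$ such that the following holds with probability at least $1-\epsilon$ whenever $\xi_0\le\xi_*$ and $\sum_t\xi_t^2=T$. For every reward function given to the fast head, with conditional mean $r$ and value function $V$, Algorithm 1 converges to an estimate $\hat V$ with*
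$$(1-\gamma)^2\|V-\hat V\|^2\le\frac{1-\gamma\lambda}{2\gamma(1+\gamma)\,\ell_d}\,\|r\|^2 .$$

The fast head's reward need not be the one that trained the features. The bound is small when the trace length $1/(1-\gamma\lambda)$ is large compared with $1/\ell_d$. This can happen long before the chain mixes.

## 5 Comparison of Surrogates

We use one exactly solvable problem to answer two questions: (a) is the noise needed, and (b) would reward prediction do as well?

**Two rooms.** Split $n$ states into two equal rooms, and use tabular inputs and $\gamma\in(0,1)$. With probability $\gamma$ the next state is uniform in the current room. Otherwise it is uniform over all states. The reward, before noise, is $1$ when the current state is in the first room and $0$ otherwise. We use Xavier initialization, with independent Gaussian entries of variance $2/(n+d)$ in $\theta_0$ and $2/(d+1)$ in $\bar w_0$. The reward surrogate is (2) with $z_t=\phi(S_t)$. Define the *scaled error* of $\theta$ as $(1-\gamma)\operatorname{dist}(V,\operatorname{span}\theta)$.

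**Proposition 1.** *Fix $d\ge2$.*

*(i) For the MSTDE, every spectral completion contains $V$.*

*(ii) For the MSTDE, the scaled error at the noise-free limit $\Psi(Z_0)$ converges in probability, as $n\to\infty$, to*
$$\frac{\gamma^2}{2(1+\gamma)\sqrt{1+(1-\gamma)^2}} .$$

*(iii) For the reward surrogate, $\operatorname{span}\theta^\sigma(T)$ does not depend on $\sigma$ or $T$. Its scaled error converges in probability to $\gamma/(2\sqrt2(1+\gamma))$.*

**The utility of noise.** By (i), (1) and Theorems 1–2, noisy training can make the value error arbitrarily small for each $n$, even with $\lambda=0$. Without noise the scaled error is close to $1/4$ at long horizons, which is the error of merely rescaling the slow head.

**The choice of surrogate.** Under reward prediction the spare features shrink without changing their span. The MSTDE differs because it differentiates through the next state. That term biases its value estimate, and the same term puts the Laplacian into its gradient noise.

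## 6 Discussion and Conclusion

The MSTDE specifies one feature, and its gradient noise selects the others. With enough reward noise the selection is nearly optimal for approximating smooth functions. The separate fast head benefits because it can use directions that the slow head is discarding.

The results have three limits. They are asymptotic in the step size and give no sample complexity; in particular, the features become ill-conditioned as $T$ grows. They concern plain SGD on one trained linear layer, so they do not cover the adaptive optimizer and ReLU networks in the experiments of Chung et al. Finally, Theorem 1 holds at every noise level, but for general rewards we determine the long-run span only for large $\sigma$. Its behaviour when the environment's own TD errors dominate remains open.

## A TTN Algorithm

**Algorithm 1** (TTN with an incremental LSTD($\lambda$) head). Start from $Z_0$, $\mathbf e=0$, $\mathbf A=I$ and $\mathbf b=0$. For each transition:

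1. Set $\mathbf e\leftarrow\gamma\lambda\mathbf e+\theta_t^\top\phi(S_t)$.
2. Set $\mathbf A\leftarrow\mathbf A+\mathbf e\,z_t^\top\theta_t$ and $\mathbf b\leftarrow\mathbf b+\mathbf e\,R'_{t+1}$, where $R'$ is the fast head's reward.
3. If $\mathbf A$ is invertible, output $\hat V_t=\theta_t\mathbf A^{-1}\mathbf b$.
4. Update $\theta_t$ and $\bar w_t$ by (2).

## B Convergence Proofs

### B.1 Definitions & Notations

- The norm $|\cdot|$ is Euclidean or Frobenius. The distance between two subspaces is the norm of the difference of their orthogonal projections. Constants $C,c>0$ may change from line to line and never depend on the step-size sequence, except through $T$.
- Put $e(Z)=\theta\bar w-Y$ and $L=\frac12e^\top Me$. Up to a constant, $L$ is half the MSTDE.
- For $g\in\mathbb R^n$ and $A\in\mathbb R^{n\times n}$, let
$$B(g)=\begin{pmatrix}0&g\\g^\top&0\end{pmatrix},\qquad\Delta(A)=\begin{pmatrix}A&0\\0&\operatorname{tr}A\end{pmatrix}.$$
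 Then $B(h)B(g)=\Delta(hg^\top)$. The derivative $J$ of $e$ satisfies $J^\top g=B(g)Z$ and $JJ^\top=K$.
- On $\mathcal K$ we have $\bar w\ne0$ by Assumption 3, so $K\succ0$. Thus $\mathcal K$ is a closed analytic manifold with tangent projection $\Pi=I-J^\top K^{-1}J$. It is connected, being an affine bundle over $\mathbb R^d\setminus\{0\}$. Since $MK$ has positive eigenvalues, $X$ is unique, symmetric and analytic in $K$.
- Since $J(\Delta(N)Z)=(N+(\operatorname{tr}N)I)Y$, equation (4) reads
$$\dot Z=-\Pi\,\Delta(N)Z=-HZ,\qquad H=\Delta(N)-B(\nu). \tag{5}$$
- With $O_t=(S_t,A_t,S_{t+1},\varepsilon_{t+1})$, write (2) as $Z_{t+1}=Z_t+\xi_tu(Z_t,O_t)$, where $u=J^\top\delta z$. The stationary mean of $u$ is $-\nabla L$.

### B.2 Assumptions

**Assumption 1.** The steps $\xi_t>0$ are deterministic and nonincreasing, with $\sum_t\xi_t=\infty$ and $\sum_t\xi_t^2=T<\infty$.

For example, take $\xi_t\propto(t+t_0)^{-2/3}$, normalized to the given $T$. Then $\xi_0\to0$ as $t_0\to\infty$.

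**Assumption 2.** The data form one trajectory of the irreducible, aperiodic chain, from any initial state. The $\varepsilon_t$ are i.i.d., finitely supported and independent of that trajectory.

**Assumption 3.** $Y\ne0$.

Assumption 3 holds, for example, if the inputs span the constants and $\mathbb E[R_{t+1}]\ne0$.

### B.3 Spectral Completions

*Proof of Theorem 3.* Let $b$ be the unit vector along $M^{1/2}Y$. Then
$$\widehat M:=M^{1/2}\widetilde MM^{-1/2}=M+(\operatorname{tr}M)\,bb^\top .$$
So $\widetilde M$ is diagonalizable, and rank-one interlacing gives $m_i\le\tilde m_i\le m_{i+1}$ for $i<n$. The vectors $M^{1/2}h_i$ are eigenvectors of $\widehat M$. Since $b^\top\widehat Mb>\operatorname{tr}M>\tilde m_{d-1}$, the vector $b$ is not in their span. Hence $\dim\mathcal U=d$.

For a proper subspace $\mathcal W$, let $Q$ project onto $\mathcal W^\perp$. Then
$$\mathcal E(\mathcal W)=\|QM^{-1/2}\|_{\rm op}^2=\max_{g\perp\mathcal W}\frac{g^\top M^{-1}g}{|g|^2}.$$
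Substituting $g=M^{1/2}x$ gives
$$\frac1{\mathcal E(\mathcal W)}=\min_{x\perp M^{1/2}\mathcal W}\frac{x^\top Mx}{|x|^2}. \tag{6}$$

(a) If $x\perp M^{1/2}\mathcal U$, then $x$ is orthogonal to $b$ and to the first $d-1$ eigenvectors of $\widehat M$. Thus $x^\top Mx=x^\top\widehat Mx\ge\tilde m_d|x|^2$, and $\mathcal E(\mathcal U)\le1/\tilde m_d\le1/m_d$. The lower bound follows from (6) and the Courant–Fischer theorem.

(b) Let $M'$ be the compression of $M$ to $b^\perp$, with $d$-th smallest eigenvalue $m'_d$. Suppose $Y\in\mathcal W$ and $\dim\mathcal W\le d$. Then (6) minimizes over a subspace of $b^\perp$ of codimension at most $d-1$, so $\mathcal E(\mathcal W)\ge1/m'_d$.

Put $\rho=m_n/\operatorname{tr}M<1$. For $x=x'+\alpha b$ with $x'\perp b$, Young's inequality gives
$$x^\top\widehat Mx\ge(1-\rho)\,x'^\top Mx'+\big(\operatorname{tr}M-(\rho^{-1}-1)m_n\big)\alpha^2=(1-\rho)\,x'^\top Mx'+m_n\alpha^2 .$$
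Since $d<n$, it follows that $\tilde m_d\ge(1-\rho)m'_d$. Together with $\mathcal E(\mathcal U)\le1/\tilde m_d$, this proves (b).

(c) Let $E_d$ be the span of the first $d$ eigenvectors. It contains $b$, so $\widehat M$ preserves both $E_d$ and $E_d^\perp$. By interlacing, $d-1$ eigenvalues on $E_d$ are at most $m_d$. All eigenvalues on $E_d^\perp$ are at least $m_{d+1}$. Hence $\mathcal U\subseteq E_d$, and the dimensions agree. $\square$

### B.4 The Selected Minimizer

Let $\varphi_s$ be the gradient flow of $L$. Let $\mathcal B$ be the set of points whose trajectory converges to a point of $\mathcal K$, and let $\Psi:\mathcal B\to\mathcal K$ give the limit.

**Lemma 1.** *The set $\mathcal B$ is open and its complement is null. The map $\Psi$ is an analytic submersion, and $D\Psi=\Pi$ on $\mathcal K$. On each compact subset of $\mathcal B$,*
$$L\le C|\nabla L|^2,\qquad|Z-\Psi(Z)|^2\le CL(Z). \tag{7}$$

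*Proof.* Along the flow, $\dot e=-KMe$. Near a point of $\mathcal K$, the Hermitian part of $K$ is uniformly positive definite, even for complex $Z$. There $\bar e^\top Me$ decays exponentially and $|\dot Z|\le C|e|$. Trajectories from a smaller complex neighbourhood therefore move at most $C|e(Z_0)|$ and converge uniformly, so their limit is holomorphic. The identity $\Psi=\Psi\circ\varphi_s$ then shows that $\mathcal B$ is open and that $\Psi$ is analytic on it. These estimates also give (7) near $\mathcal K$. On the rest of a compact subset of $\mathcal B$, both $L$ and $|\nabla L|$ are bounded away from zero.

Invariance of $\Psi$ under the flow gives
$$D\Psi\,J^\top Me=0\quad\text{on }\mathcal B. \tag{8}$$
Differentiating (8) at a point of $\mathcal K$ gives $D\Psi J^\top=0$ there. Since $\Psi$ is the identity on $\mathcal K$, we get $D\Psi=\Pi$. So $\Psi$ is a submersion near $\mathcal K$, and hence on $\mathcal B$, by composition with the flow.

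The flow conserves $Q_0=\theta^\top\theta-\bar w\bar w^\top$, and $\theta\bar w$ stays bounded because $L$ decreases. The identity $|\bar w|^4=|\theta\bar w|^2-\bar w^\top Q_0\bar w$ bounds $\bar w$, and then $\theta$. A bounded trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984).

A critical point outside $\mathcal K$ has $\bar w=0$. Its Hessian in the direction $(\alpha Yv^\top,v)$, with $|v|=1$, equals $v^\top\theta^\top M\theta v-2\alpha Y^\top MY$. This is negative for large $\alpha$. For a $C^1$ map with everywhere invertible derivative, the points converging to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019). Apply this to $\varphi_1$. $\square$

We handle Markov noise by the Poisson-equation method (Benveniste et al., 1990). For $F(Z,o)$ smooth in $Z$, let $\bar F(Z)$ be its stationary mean, and put
$$\hat F(Z,s)=\sum_{k\ge0}\mathbb E\big[F(Z,O_k)-\bar F(Z)\mid S_0=s\big].$$
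The series converges geometrically, and $\hat F(Z,\cdot)$ is a fixed linear function of $F(Z,\cdot)$. The variables
$$\zeta_t^F=F(Z_t,O_t)-\bar F(Z_t)+\hat F(Z_t,S_{t+1})-\hat F(Z_t,S_t)$$
are martingale differences. For nonincreasing weights $c_t>0$, and while the iterates stay in a compact set, summation by parts gives
$$\sum_{t=k}^{l-1}c_t\big(F(Z_t,O_t)-\bar F(Z_t)\big)=\sum_{t=k}^{l-1}c_t\zeta^F_t+\sum_{t=k}^{l-1}c_t\big(\hat F(Z_{t+1},S_{t+1})-\hat F(Z_t,S_{t+1})\big)+O(c_k). \tag{9}$$

**Lemma 2.** *Let $F=D\Psi\,u$ and $G(Z,O_t)=\frac12D^2\Psi[u,u]+D\hat F(Z,S_{t+1})\,u$. Then $\bar F=0$ on $\mathcal B$. On $\mathcal K$, $F=0$ and $\bar G=-\Pi\Delta(N)Z$.*

*Proof.* The first claim is (8). Write $F=\Xi\,\delta z$, where $\Xi=D\Psi J^\top$ vanishes on $\mathcal K$. Fix $Z\in\mathcal K$, where $u(Z,O_t)=J^\top g_t$. Define a linear map on matrices by $\mathcal Q(hg^\top)=D^2\Psi[J^\top g,J^\top h]$. It satisfies $\mathcal Q(A)=\mathcal Q(A^\top)$. The product rule and $J^\top h=B(h)Z$ give
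$$D\Xi[J^\top g]\,h=\mathcal Q(hg^\top)+\Pi\Delta(hg^\top)Z. \tag{10}$$
By the Markov property, $\mathbb E[D\hat F(Z,S_1)u(Z,O_0)]=\sum_{k\ge1}\mathbb E\big[D\Xi[J^\top g_0]\,g_k\big]$. Hence
$$\bar G=\tfrac12\mathcal Q(\Sigma+\Lambda+\Lambda^\top)+\Pi\Delta(\Lambda)Z=\mathcal Q(MKX)+\Pi\Delta(\Lambda)Z .$$
Now expand (8) at $Z+\alpha J^\top g$. The coefficient of $\alpha^2$ gives $D\Xi[J^\top g]\,MKg=0$ for every $g$. The symmetric matrix $X$ is a linear combination of matrices $gg^\top$, so (10) yields $\mathcal Q(MKX)=-\Pi\Delta(MKX)Z$. The claim follows because $N=MKX-\Lambda$. $\square$

*Proof of Theorem 1.* Let $\mathcal C_0$ be the union of the gradient-flow path from $Z_0$ and $Z^\sigma([0,T])$. This is a compact subset of $\mathcal B$. Choose $r_0>0$ so that its closed $2r_0$-neighbourhood lies in $\mathcal B$. Let $\tau$ be the first time $Z_t$ leaves its $r_0$-neighbourhood. For small $\xi_0$, all steps up to time $\tau$ lie in the larger neighbourhood. All sums below are stopped at $\tau$.

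**The loss stays small.** Put $s_t=\sum_{i<t}\xi_i$. Divide time into blocks $[k_j,k_{j+1})$ over which $s_t$ increases by an amount in $[1,2]$. Let $\chi_j$ be the sum of $\xi_t^2$ over block $j$. Then $\chi_j\le2\xi_0$ and $\sum_j\chi_j=T$.

Apply (9) to $u$ with $c_t=\xi_t$ on block $j$. The last two terms are $O(\chi_j^{1/2})$. By the maximal Azuma–Hoeffding inequality, the martingale exceeds $\chi_j^{1/4}$ somewhere in the block with probability at most $C\exp(-c\chi_j^{-1/2})\le C\chi_j^2$. So with probability $1-O(\xi_0)$ this happens in no block. On that event, Gronwall's inequality gives
$$|Z_t-\varphi_{s_t-s_{k_j}}(Z_{k_j})|\le C\chi_j^{1/4}\qquad(k_j\le t\le k_{j+1},\ t\le\tau). \tag{11}$$
By (7), $L$ decays exponentially along these flow segments, at a uniform rate. Iterating over the blocks gives
$$L(Z_t)\le Ce^{-cs_t}+C\xi_0^{1/4}\qquad(t\le\tau). \tag{12}$$
Since $\chi_j\to0$, it also gives $L(Z_t)\to0$ if $\tau=\infty$. Including the exceptional event, where $L$ is still bounded before $\tau$, we obtain
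$$\mathbb E\sum_{t<\tau}\xi_t^2L(Z_t)=O(\xi_0^{1/4}). \tag{13}$$

**The projection follows the ODE.** Let $\Psi_t=\Psi(Z_t)$, and take $F$ and $G$ from Lemma 2. By Taylor's theorem,
$$\Psi_{t+1}-\Psi_t=\xi_tF(Z_t,O_t)+\tfrac12\xi_t^2D^2\Psi[u,u]+O(\xi_t^3).$$
Apply (9) to $F$ and expand $\hat F$ to first order. This gives
$$\Psi_l-\Psi_k=\sum_{t=k}^{l-1}\xi_t\zeta_t^F+\sum_{t=k}^{l-1}\xi_t^2G(Z_t,O_t)+O(\xi_k). \tag{14}$$
Since $F$ vanishes on $\mathcal K$, (7) implies $|\zeta_t^F|^2\le CL(Z_t)$. By (13) and Doob's inequality, the martingale in (14) converges almost surely, and its supremum tends to zero in probability as $\xi_0\to0$.

Next apply (9) to $G$ with $c_t=\xi_t^2$. This replaces $G(Z_t,O_t)$ by $\bar G(Z_t)$, with an error whose supremum is $O(\xi_0)$ in $L^2$. By (7), (13) and Cauchy–Schwarz, we may then replace $\bar G(Z_t)$ by $\bar G(\Psi_t)$. Thus, uniformly in $l\le\tau$ and in the step-size sequence,
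$$\Psi_l=\Psi(Z_0)+\sum_{t<l}\xi_t^2\bar G(\Psi_t)+o_{\mathbb P}(1).$$
By Lemma 2, this is a perturbed Euler scheme for (5). Gronwall's inequality gives
$$\sup_{l\le\tau}\Big|\Psi_l-Z^\sigma\Big(\sum_{t<l}\xi_t^2\Big)\Big|=o_{\mathbb P}(1). \tag{15}$$

**There is no exit.** Fix a large $s_*$ and then let $\xi_0$ be small. While $s_t\le s_*$, (11) keeps $Z_t$ within $r_0/2$ of the gradient-flow path. Afterwards, (7), (12) and (15) keep it within $r_0/2$ of $Z^\sigma([0,T])$. Hence $\tau=\infty$ with probability tending to one. On these events, (14) shows that $\Psi_t$ is Cauchy, and $L(Z_t)\to0$ gives $Z_t-\Psi_t\to0$. Equation (15) locates the limit. $\square$

The iterates stay in a fixed compact set on this event. The projection step in the analysis of Chung et al. is therefore inactive if its constraint set is large enough.

### B.5 The Limiting Span

The reward noise adds $\sigma^2M$ to $\Sigma$ and leaves $\Lambda$ unchanged. It therefore adds $\frac{\sigma^2}2K^{-1}$ to $X$, and
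$$N=\tfrac{\sigma^2}2M+N_0(K),$$
where $N_0$ is analytic and does not depend on $\sigma$. In the rescaled time $t=\sigma^2T/2$, equation (5) holds with
$$N=M+\eta N_0(K),\qquad\eta=2/\sigma^2 .$$
We use this time throughout the subsection, and first study $\eta=0$.

Put $p=|\bar w|^2$, $y=Y/p$, $\Omega=\theta\theta^\top-pyy^\top$ and $q=(\Omega,p)$. Then $K=\Omega+p(I+yy^\top)$, so $H$ depends on $Z$ only through $q$. Define
$$p_*=\sqrt{Y^\top MY/\operatorname{tr}M},\qquad y_*=Y/p_*,\qquad q_*=(0,p_*).$$
Then $y_*^\top My_*=\operatorname{tr}M$ and $\widetilde M=M+y_*y_*^\top M$.

**Lemma 3.** *The variable $q$ satisfies an autonomous ODE, analytic in $(q,\eta)$. For $\eta=0$, the point $q_*$ is an equilibrium with Hurwitz linearization, and every solution of (5) exists for all $t\ge0$ and has $q(t)\to q_*$.*

*Proof.* Equation (4) gives $\dot p=2(\nu^\top Y-p\operatorname{tr}N)$. The definition of $\nu$ can then be rearranged as $p\nu-NY=-\Omega\nu-\frac12\dot p\,y$. Also
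$$\dot\Omega=-N\Omega-\Omega N^\top+(p\nu-NY)y^\top+y(p\nu-NY)^\top+\dot p\,yy^\top .$$
Substituting, we obtain
$$\dot\Omega=-(N+y\nu^\top)\Omega-\Omega(N+y\nu^\top)^\top .$$

Let $\eta=0$. At $q_*$ we have $\nu=My_*$, so the linearized equation is $\dot\Omega=-\widetilde M\Omega-\Omega\widetilde M^\top$, which is stable. On $\Omega=0$,
$$\dot p=2p\,\frac{y^\top My-\operatorname{tr}M}{1+|y|^2}.$$
This vanishes at $p_*$, with derivative $-4\operatorname{tr}M/(1+|y_*|^2)$. The linearization is therefore block triangular and Hurwitz.

For $\eta=0$, equation (5) is the gradient flow on $\mathcal K$ of the coercive function $\frac12\operatorname{tr}(Z^\top\Delta(M)Z)$. Solutions are thus bounded and approach the set of equilibria. At an equilibrium, $M\theta=\nu\bar w^\top$, so $\theta=y\bar w^\top$ and $\nu=My$. The equation $(\operatorname{tr}M)\bar w=\theta^\top\nu$ then gives $y^\top My=\operatorname{tr}M$. So every equilibrium has $q=q_*$. $\square$

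Lemma 3 shows that the features collapse to rank one. The next lemma identifies their span during the collapse. The coefficients of (5) depend on the initial point, so the usual genericity argument for subspace iteration does not apply directly. We use analyticity instead.

**Lemma 4.** *Let $\eta=0$ and $v=(y_*,1)$. For almost every $Z(0)\in\mathcal K$, the column space of $Z(t)$ converges to*
$$U_*=\operatorname{span}\big(v,(h_1,0),\dots,(h_{d-1},0)\big),$$
*for some $h_i$ as in Definition 1.*

*Proof.* At $q_*$ the matrix $H$ equals
$$H_*=\begin{pmatrix}M&-My_*\\-y_*^\top M&y_*^\top My_*\end{pmatrix}.$$
It is symmetric, and
$$H_*v=0,\qquad H_*(h,0)=(\widetilde Mh,0)-(y_*^\top Mh)\,v .$$
So its eigenvalues are $0,\tilde m_1,\dots,\tilde m_n$. The smallest trace of $H_*$ on a $d$-dimensional invariant subspace is $\kappa=\tilde m_1+\dots+\tilde m_{d-1}$. It is attained exactly on the spaces $U_*$ in the statement.

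Let $\omega(t)$ be the exterior product of the columns of $Z(t)$. Then $\dot\omega=-H^{[d]}\omega$, where $H^{[d]}$ is the additive compound of $H$, whose eigenvalues are the sums of $d$ eigenvalues of $H$. The matrix $S=H_*^{[d]}-\kappa I$ is positive semidefinite. Let $P_0$ be the orthogonal projection onto its kernel.

By Lemma 3, for complex $q(0)$ near $q_*$ we have $|q(t)-q_*|\le C|q(0)-q_*|e^{-ct}$. Write $e^{\kappa t}\omega(t)=W(t)\omega(0)$, where
$$W(t)=e^{-tS}-\int_0^te^{-(t-s)S}\big(H(q(s))-H_*\big)^{[d]}W(s)\,ds .$$
Gronwall's inequality bounds $W(t)$. It follows that $W(t)$ converges, uniformly in $q(0)$, to
$$W_\infty(q(0))=P_0\big(I+O(|q(0)-q_*|)\big). \tag{16}$$
The limit is holomorphic in $q(0)$.

Every trajectory enters this neighbourhood of $q_*$ in finite time, and finite-time flow maps are analytic. Hence
$$\omega_\infty(Z(0))=\lim_{t\to\infty}e^{\kappa t}\omega(t)\in\ker S$$
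is a real-analytic function on all of $\mathcal K$.

This function is not identically zero. To see this, take $Z(0)$ with columns $\sqrt{p_*}\,v$ and $\alpha(h_i,0)$ for $i<d$, where $\alpha\neq0$. This point lies in $\mathcal K$, has $0\ne\omega(0)\in\ker S$, and has $q(0)=q_*+O(\alpha^2)$. By (16), $\omega_\infty\ne0$ for small $\alpha$. Since $\mathcal K$ is connected, the zero set of $\omega_\infty$ is null.

Outside that set, $\omega_\infty$ is a nonzero limit of decomposable vectors. It therefore represents a $d$-dimensional subspace, which is the limit of the column spaces. Because $\omega_\infty\in\ker S$, this subspace is preserved by $e^{-tH_*}$ and has trace $\kappa$. So it is one of the spaces $U_*$. $\square$

*Proof of Theorem 2.* The preimage of a null set under a submersion is null. By Lemma 1, Lemma 4 therefore applies to $Z(0)=\Psi(Z_0)$ for almost every $Z_0$. This starting point does not depend on $\sigma$.

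Deleting the last coordinate maps the column space of $Z$ to $\operatorname{span}\theta$, and maps $U_*$ onto a spectral completion $\mathcal U$. Since $\dim\mathcal U=d$, the deletion is injective on $U_*$. It thus induces a smooth map on nearby subspaces. So for $\eta=0$, the matrix $\theta(t)$ has rank $d$ for large $t$, and $\operatorname{span}\theta(t)\to\mathcal U$.

Part (a) follows from continuous dependence on $\eta$ over finite time intervals. In (c) we have $g_t=\sigma\varepsilon_{t+1}z_t$, so $N_0=0$ and every $\sigma>0$ gives the $\eta=0$ equation.

For (b), let $U$ be the column space of $Z$. The pair $(q,U)$ satisfies an autonomous ODE, smooth in $\eta$, with $U$ in the Grassmannian. At $\eta=0$, its linearization at $(q_*,U_*)$ is block triangular. The $q$ block is Hurwitz by Lemma 3. The $U$ block has eigenvalues $\tilde m_i-\tilde m_j$ for $0\le i<d\le j$, where $\tilde m_0=0$. These are negative by the gap assumption.

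For small $\eta$, the implicit function theorem gives an equilibrium within $O(\eta)$ of $(q_*,U_*)$. A quadratic Lyapunov function shows that it attracts a neighbourhood of $(q_*,U_*)$ that does not depend on $\eta$. The $\eta=0$ trajectory enters this neighbourhood in finite time, and hence so does the trajectory for every small $\eta$. Since $q$ stays bounded, so does $Z$, and the solution exists for all time. Deleting the last coordinate proves (b). $\square$

### B.6 The Fast Head

**Lemma 5.** *Almost surely on the event that $\theta_t\to\theta_\infty$ with $\operatorname{rank}\theta_\infty=d$, Algorithm 1 converges to the TD($\lambda$) fixed point in $\operatorname{span}\theta_\infty$, for every reward function.*

*Proof.* Let $\mathbf e^\phi_t,\mathbf A^\phi_t,\mathbf b^\phi_t$ be the statistics of Algorithm 1 computed with the fixed features $\phi$. By the ergodic theorem and $\gamma\lambda<1$, the averages $\mathbf A_t^\phi/t$ and $\mathbf b_t^\phi/t$ converge almost surely to the usual TD($\lambda$) system $(\mathbf A^\phi,\mathbf b^\phi)$. By linearity, one null set serves for all reward functions. The symmetric part of $\mathbf A^\phi$ is positive definite (Tsitsiklis and Van Roy, 1997).

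If $\theta_t\to\theta_\infty$, then $\mathbf e_t-\theta_\infty^\top\mathbf e_t^\phi\to0$. Taking averages gives $\mathbf A_t/t\to\theta_\infty^\top\mathbf A^\phi\theta_\infty$ and $\mathbf b_t/t\to\theta_\infty^\top\mathbf b^\phi$. This is the TD($\lambda$) system for the features $\theta_\infty$, and its matrix is invertible. $\square$

*Proof of Corollary 1.* By Theorem 3(a), $\mathcal E(\mathcal U)\le1/m_d<1/(2\gamma\ell_d)$. The conditions $\operatorname{rank}\theta=d$ and $\mathcal E(\operatorname{span}\theta)<1/(2\gamma\ell_d)$ define an open set. By Theorem 2(a), there is a $t$ such that $\theta^\sigma(2t/\sigma^2)$ lies in this set for all large $\sigma$. By Theorem 1 with $T=2t/\sigma^2$, so does $\theta_\infty$, with probability at least $1-\epsilon$. Lemma 5, (1) and (3) then give
$$\|V-\hat V\|^2\le\frac{1-\gamma\lambda}{1-\gamma}\cdot\frac1{2\gamma\ell_d}\cdot\frac{\|r\|^2}{1-\gamma^2}. \qquad\square$$

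## C The Two-Room Problem

*Proof of Proposition 1.* Let $f$ equal $1$ on the first room and $-1$ on the second, and let $E=\operatorname{span}(\mathbf 1,f)$. The operator $P$ is self-adjoint, with eigenvalues $1$, $\gamma$ and $0$ on $\mathbf 1$, $f$ and $E^\perp$. For the MSTDE, the corresponding eigenvalues of $M$ are $(1-\gamma)^2$, $1-\gamma^2$ and $1+\gamma^2$. In the orthonormal basis $(\mathbf 1,f)$,
$$r=\tfrac12(1,1),\qquad(1-\gamma)V=\tfrac12\Big(1,\frac1{1+\gamma}\Big),\qquad(1-\gamma)Y=\tfrac12(1,1-\gamma). \tag{17}$$
For the reward surrogate, $M=I$ and $Y=r$.

**Part (i).** The matrix $\widetilde M$ preserves $E$ and equals $(1+\gamma^2)I$ on $E^\perp$. Since $\tilde m_1\le m_2<1+\gamma^2$, we have $h_1\in E$. The vectors $Y$ and $h_1$ are independent, so $\mathcal U\supseteq E\ni V$.

**The reward surrogate preserves the span.** Here $N=\frac{\sigma^2}2I$. The vector $\nu$ is therefore a multiple of $K^{-1}\theta\bar w=\theta(\theta^\top\theta+|\bar w|^2I)^{-1}\bar w$. So (4) has the form $\dot\theta=\theta A(t)$, which leaves $\operatorname{span}\theta$ unchanged. It remains to find the span at $\Psi(Z_0)$ for both surrogates.

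**Reduction to fixed dimension.** In both cases $Y\in E$ and $M$ is scalar on $E^\perp$. Under gradient flow, the $E^\perp$ components of the columns of $\theta$ stay in their initial span. Identify that span with $\mathbb R^d$ by the polar decomposition. We obtain a gradient flow with input space $E\oplus\mathbb R^d$ whose equations do not depend on $n$. As $n\to\infty$, the initial $E$ block of $\theta$ tends to $0$ and the other block tends to $\sqrt2I$, in probability. The law of $\bar w_0$ is fixed, and $\bar w_0\ne0$ almost surely.

**The limiting flow.** Start from this limiting initialization. By a simultaneous rotation of both copies of $\mathbb R^d$, assume that $\bar w_0$ is a positive multiple of the first basis vector. Columns $2,\dots,d$ of $\theta$ then stay constant and keep zero head weights. Indeed, the first column $\theta_1$ and the residual $Me$ remain orthogonal to them.

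Let $x_1,x_2$ be the $E$ coordinates of $\theta_1$, and let $w$ be its head weight. Then
$$\dot x_i=m_iw(Y_i-wx_i),\qquad\dot w=m_1Y_1x_1+m_2Y_2x_2-w\,\theta_1^\top M\theta_1,$$
with $Y_i>0$, $x_i(0)=0$ and $w(0)>0$. Hence $x_i$ and $w$ are positive at all positive times. By the proof of Lemma 1, the trajectory converges to a critical point. If $w\to0$, the $x_i$ would eventually increase, and $\dot w$ would have a positive limit, which is impossible.

The limit therefore lies in $\mathcal K$. Its features have rank $d$ and are spanned by $Y$ and $d-1$ vectors orthogonal to $E$. The set $\mathcal B$ is open and $\Psi$ is continuous, so $\operatorname{dist}(V,\operatorname{span}\theta)\to\operatorname{dist}(V,\mathbb RY)$ in probability. Evaluating this distance from (17), with $Y=r$ for the reward surrogate, gives (ii) and (iii). $\square$
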